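# Throttled Queues: The Worst-Case Price of Bounded Delay for Black-Box Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The queue method runs any algorithm for the $N$-armed stochastic bandit under delays of up to $\tau$ rounds, and adds at most $N\tau$ to its regret. Algorithms built specifically for delay pay only about $\tau$. We determine what an arbitrary algorithm must pay. For rewards in $[0,1]$ that can be matched to their pulls, and any $\varepsilon\in[0,1]$, we give a wrapper whose expected regret on every instance is at most $1+\varepsilon$ times that of the undelayed algorithm, plus
$$O\big(\tau+N\min\{\tau,\sqrt{\tau/\varepsilon}\}\big).$$
The wrapper knows neither $\tau$ nor the horizon, tolerates reward-dependent delays, and can be deployed as one distribution per batch. For all $N\ge2$ and all $\tau$ above an absolute constant, we prove that no method, black-box or not, improves this additive term by more than a constant factor in the worst case. The hard instances have finitely supported, non-Bernoulli rewards. Thus $N\tau$ is the right order when $\varepsilon=0$, but for each fixed $\varepsilon\in(0,1]$ the right order is $\tau+N\sqrt\tau$.

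## Introduction

Bandit algorithms are usually designed on the assumption that each reward is seen before the next decision. Deployed systems rarely work this way. A student's test result or a customer's purchase arrives after many other users have been served, and the serving policy may be refreshed only once per batch. Redesigning every algorithm for these conditions is impractical, particularly when its advantage comes from a prior or from structure among the arms. One would rather wrap it.

The queue method (Joulani, György, and Szepesvári 2013) is such a wrapper. It stores rewards in per-arm queues and replays them to a black-box algorithm BASE, which never notices the delay. With $N$ arms and delays of at most $\tau$, the extra regret is at most $N\tau$. Mandel et al. (2015) observed that a second algorithm, HEURISTIC, can help choose the pulls while BASE waits. Their Stochastic Delayed Bandits (SDB) algorithm gained a great deal from heuristics in experiments. Its proven penalty remained $N\tau$, or $2N\tau$ with batches.

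This leaves two questions. First, can a heuristic provably help? The bound for SDB is the same for the best heuristic and the worst. Second, is the factor $N$ real? Specially designed algorithms pay only about $\tau$ (Lancewicki et al. 2021; Schlisselberg et al. 2025), but they do not inherit the performance of a given BASE.

In this paper we answer both questions for finitely many arms, rewards in $[0,1]$, and bounded delays. We first slow the rate at which BASE's requests are served. At the cost of a factor $1+\varepsilon$ on BASE's regret, the whole delay penalty then becomes the *heuristic's own regret* over roughly $N\tau/\varepsilon$ rounds. Next, we design the heuristic and the rates together and obtain a penalty of order $\tau+N\min\{\tau,\sqrt{\tau/\varepsilon}\}$, with no logarithmic factors. In particular, once $\tau\ge N^2/\varepsilon$, the additive penalty is $O(\tau)$ for every BASE. Last, for $\tau$ above an absolute constant, we prove a matching worst-case lower bound against all delayed algorithms. The results are theoretical, and we have not optimized the constants.

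## Background

An *instance* consists of $N$ reward distributions on $[0,1]$, with means $\mu_i$ and gaps $\Delta_i=\max_j\mu_j-\mu_i$. In round $t$ the algorithm pulls an arm $A_t$, which yields an independent reward. Its expected regret is $R_T=\mathbb E\sum_{t\le T}\Delta_{A_t}$. We write $R_T^{\mathrm{BASE}}$ for the expected regret of BASE on the same instance without delay. BASE may be randomized and may know $T$.

In round $t$, the rewards of rounds $1,\dots,u_t$ are *visible*. The sequence $u_t$ is nondecreasing, and the *lag* $t-u_t$ lies between $1$ and $\tau$. Thus $\tau=1$ means no delay. A possibly randomized adversary chooses $u_t$ knowing everything about earlier rounds, including their invisible rewards. Rewards that arrive out of order fit this model if they can be matched to their pulls: we hold each one back until its predecessors have arrived.

We use the two updating models of Mandel et al. (2015). With *online updating*, the algorithm may change its distribution over arms in every round. With *batch updating*, the rounds form batches of length at most $\tau$, and rewards become visible when their batch ends. The distribution is fixed at the start of each batch, before the batch's length is known. Our upper bounds hold in both models. Our lower bound holds for online updating with a known, constant delay.

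Throughout, $C$ denotes an absolute constant that may change from line to line, and $\sqrt{\tau/0}=\infty$.

## Throttled Queues

When BASE requests an arm whose queue is empty, the standard queue method pulls that arm until a reward appears. If BASE then abandons the arm, up to $\tau$ pulls have been wasted. This can happen once for each arm.

Algorithm 1 serves the request only with probability $\alpha$, and gives the other rounds to HEURISTIC. The probability grows with the number of rewards of that arm that BASE has already used. The expected waste is then at most a buffer $\beta_i$ plus an $\varepsilon$ fraction of the useful pulls. BASE is slowed down, but the expected duration of the slowdown is bounded independently of the horizon.

**Algorithm 1** Throttled Queues

```
Input: ε, delay bound τ, buffers β_i ≥ ε, BASE, HEURISTIC
1: Create empty FIFO queues Q[i]; set s_i = 0; let I be BASE's first request
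2: whenever the distribution may be changed do
3:     For each newly visible queue pull of an arm i,
           append its reward to Q[i] and increment s_i
4:     Give HEURISTIC the newly visible rewards of its own pulls
5:     while Q[I] is not empty do
6:         Pass the oldest reward in Q[I] to BASE; let I be its next request
7:     α = min{1, (β_I + ε s_I)/τ}
8:     In each round until the next change, make a queue pull of I with
           probability α; otherwise pull from HEURISTIC's distribution
```

**Heuristics** Let HEURISTIC be any algorithm for the delayed problem, in the same updating model. Let $H(n)$ be the supremum of its expected regret over $n$ rounds on the given instance, taken over all adversaries with lags at most $\tau$.

**Theorem 1.** *Let $\tau\ge2$ be known, let $\varepsilon\in(0,1]$, and put $n=\lceil 3N\tau/\varepsilon\rceil\,\lceil\log_2(\tau/\varepsilon)\rceil$. Run Algorithm 1 with all $\beta_i=\varepsilon$, and replace HEURISTIC by a fresh copy whenever $n$ of the current copy's rewards are visible. Then for every BASE, instance and $T$,*
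$$R_T\le(1+\varepsilon)R_T^{\mathrm{BASE}}+2H(2n).$$

All proofs are in the appendix. This one shows that $\alpha$ doubles after $O(\tau/\varepsilon)$ rounds of waiting for an arm, so HEURISTIC plays at most $n$ rounds in expectation. A heuristic that plays an optimal arm removes the additive penalty altogether. One with $H(n)\approx\tau+\sqrt{Nn}$ gives a penalty of $\tau+N\sqrt{\tau/\varepsilon}$, up to logarithms.

**Choosing the Buffers** To remove the logarithms, put $w=\sqrt{\tau/\varepsilon}$ and let each arm waste $w$ units of regret. This calls for $\beta_i\approx w/\Delta_i$. While throttled, BASE then needs at most about $\tau/w$ rounds for each unit of regret it incurs. An arm within $1/w$ of optimal can be found at a cost of about $Nw$. Playing it during those rounds costs $\tau/w^2=\varepsilon$ per unit of BASE's regret.

Algorithm 2 finds such an arm $f$, together with gap estimates $g_i$. It uses the scales
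$$K=\lceil\log_{16}w\rceil,\qquad \gamma_k=16^{-k},\qquad n_k=4^{3k+K}\qquad(0\le k\le K).$$

**Algorithm 2** The pilot

```
 1: procedure COLLECT(S, n, h)
 2:     m = ⌈τ/n⌉. An arm of S is unfinished until n of its
            rewards from this call are visible
 3:     while some arm is unfinished do
 4:         Give probability 1/m to each of the first m unfinished arms
                (to all of them if there are fewer)
 5:         Give any remaining probability to h, and ignore those rewards
 6:     return the average of the first n rewards of each arm of S

 7: procedure KNOCKOUT(S, n, h)
 8:     for r = 0, 1, ... while |S| > 1 do
 9:         Split S into ⌊|S|/2⌋ groups of size two or three
10:         COLLECT(S, ⌈(3/2)^r n⌉, h)
11:         Keep in S only the arm with the best average in each group
12:     return the remaining arm

13: procedure PILOT
14:     S_0 = all arms; f_{-1} = arm with best average in COLLECT(S_0, n_0, 1)
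15:     for k = 0, ..., K do
16:         f_k = KNOCKOUT(S_k, n_k, f_{k-1})
17:         if k < K then
18:             avg = COLLECT(S_k, n_k, f_{k-1})
19:             S_{k+1} = {i in S_k : avg(i) ≥ avg(f_k) − γ_k}
20:     return f = f_K, and g_i = γ_k for the largest k with i in S_k
```

The full algorithm, $\mathrm{TQ}(\varepsilon)$, runs in *stages*. Each stage uses a guess $\hat\tau$ in place of $\tau$, starting from $\hat\tau=1$.

- If $\varepsilon\hat\tau\le1$, the stage runs Algorithm 1 with $\beta_i=\hat\tau$, so that $\alpha=1$.
- Otherwise it runs the pilot with $w=\sqrt{\hat\tau/\varepsilon}$. It then runs Algorithm 1 with $\beta_i=w/g_i$ and the heuristic that always pulls $f$.

Whenever the distribution may be changed and some lag so far, including the current one, exceeds $\hat\tau$, a new stage begins. Its guess is the least power of two that bounds those lags. BASE, the queues and the counters $s_i$ carry over between stages.

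**Theorem 2.** *Let $\varepsilon\in[0,1]$. For every BASE, every instance with rewards in $[0,1]$, every $T$, and every adversary with lags at most $\tau$, the algorithm $\mathrm{TQ}(\varepsilon/3)$ satisfies*
$$R_T\le(1+\varepsilon)R_T^{\mathrm{BASE}}+C\big(\tau+N\min\{\tau,\sqrt{\tau/\varepsilon}\}\big)$$
*under both online and batch updating.*

The proof compares, in each round, the cost of pulling $f$ with the expected cost of the queue pull. Once $\alpha$ is large enough, the first is at most $\varepsilon$ times the second. The buffers ensure that, on average, only a constant number of doublings per arm come before that point.

**Structure and Priors** Theorem 2 holds instance by instance, so it applies to every structural assumption and every prior. Let $V_\tau$ be the optimal regret at horizon $T$ with lags at most $\tau$. This may be the minimax regret over any set of instances, or the Bayes regret under any prior, however correlated. Taking a near-optimal BASE and $\varepsilon=\min\{1,(N^2\tau/V_1^2)^{1/3}\}$ gives
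$$V_\tau\le V_1+C\big(\tau+N\sqrt\tau+(N^2\tau V_1)^{1/3}\big).$$

## A Matching Lower Bound

A different method might inspect BASE, predict its requests, or ignore it and solve the problem directly. None of these improves on Theorem 2 in the worst case.

**Theorem 3.** *There are absolute constants $c>0$ and $\tau_0$ such that the following holds for all $N\ge2$, $\tau\ge\tau_0$ and $\varepsilon\in[0,1]$. There are a horizon $T$, a finite family of instances with finitely supported rewards in $[0,1]$, and an undelayed algorithm BASE, such that every algorithm facing $u_t=\max\{0,t-\tau\}$ satisfies*
$$R_T\ge(1+\varepsilon)R_T^{\mathrm{BASE}}+c\big(\tau+N\min\{\tau,\sqrt{\tau/\varepsilon}\}\big)$$
*on some instance of the family.*

The construction hides the best arm behind a chain of clues. Each clue takes a geometric number of pulls to read, and determines which arm holds the next one. A delayed algorithm has four options:

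- Reading quickly wastes the pulls made after a clue has been drawn but before it is visible.
- Reading slowly leaves idle rounds, which go to slightly suboptimal arms.
- Reading ahead usually pulls the wrong arm.
- Searching directly for a better arm to fill the idle rounds is expensive.

We choose the parameters so that every mixture of these options costs the stated amount.

## Related Work

**Black-box reductions** Joulani, György, and Szepesvári (2013) introduced the queue reduction, and Mandel et al. (2015) added heuristics and batch updating. Algorithm 1 builds on both. The penalty of Joulani et al. weights each gap by that arm's maximum number of outstanding rewards. It can therefore be smaller than ours on particular instances, and it covers unbounded random delays. For delays bounded by $\tau$, its worst case is $N\tau$, and we know of no better general bound.

Yang et al. (2023) give a reduction for algorithms that already use few batches, with a penalty proportional to the number of batches times the delay. Huang and Huang (2021, Appendix C.1) also give waiting rounds to a second algorithm. Their penalty is $O(\sqrt{ND})$, where the total delay $D$ grows with the horizon. Guha, Munagala, and Pál (2010) store surplus outcomes in order to shorten single-arm Bayesian policies, at the cost of a constant factor in pulls. The geometric growth of $\alpha$ is a version of their idea.

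**Algorithms designed for delay** Penalties of about $\tau$ are known for particular algorithms in unstructured bandits (Lancewicki et al. 2021; Schlisselberg et al. 2025) and linear bandits (Schlisselberg, Zhang, and Mansour 2026). These results match standard undelayed rates rather than the regret of a given algorithm on a given instance. Theorem 3 shows that a penalty free of $N$ is impossible for general structured families, even if the undelayed regret may be doubled.

**Techniques** The pilot adapts exponential-gap elimination (Karnin, Koren, and Somekh 2013). It uses a knockout tournament (Falahatgar et al. 2017) in place of median elimination (Even-Dar, Mannor, and Mansour 2006). The lower bound combines pointer chasing (Nisan and Wigderson 1993), additive secret sharing, and the hidden-arm argument of Auer et al. (2002).

## Conclusion

We determined, up to absolute constants, the worst-case additive cost of matching an arbitrary $N$-armed stochastic bandit algorithm within a factor $1+\varepsilon\le2$, for bounded rewards and sufficiently large bounded delays. The queue method attains this cost once its requests are throttled and a good heuristic fills the remaining rounds. Future work includes deciding whether the lower bound holds for Bernoulli rewards, replacing $\tau$ by a quantile of an unbounded delay distribution, and finding constants suitable for practice.

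## Appendix

### Proof of Theorem 1

Draw in advance an iid *tape* of rewards for each arm, and let the $j$th queue pull of arm $i$ return the $j$th entry of its tape. All other pulls use independent rewards. This leaves the law of the interaction unchanged.

Condition on the tapes and on BASE's random seed. Let $B_i$ be the number of requests for arm $i$ among BASE's first $T$ requests on these tapes. The $B_i$ do not depend on the delays, and $R_T^{\mathrm{BASE}}=\mathbb E\sum_i\Delta_iB_i$.

Say that BASE *waits for* $i$ in a round in which $I=i$. In such a round $t\le T$, it has used fewer than $T$ rewards in total, including all $s_i$ visible queue rewards of arm $i$. Its current request is among its first $T$, so
$$s_i\le B_i-1.\tag{1}$$

**Lemma 1.** *In Algorithm 1, with $\beta_i\ge\varepsilon$ and $\varepsilon\le1$, the following hold conditionally on the tapes and the seed.*

*(a) The expected number of queue pulls of arm $i$ is at most $(1+\varepsilon)B_i+\beta_i-\varepsilon$.*

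*(b) For $\varepsilon>0$ and $a\in(0,1]$, the expected number of rounds in which BASE waits for $i$ and $\alpha<a$ is at most $(3\tau/\varepsilon)\lceil\log_2^+(a\tau/\beta_i)\rceil$. This holds from any initial state of the queues.*

Here $\log_2^+=\max\{0,\log_2\}$.

*Proof.* (a) If $B_i=0$, there are no such pulls. Otherwise, (1) can hold for at most $\tau-1$ rounds after the $B_i$th queue pull of $i$. Each of these rounds makes a queue pull of $i$ with probability at most $(\beta_i+\varepsilon(B_i-1))/\tau$.

(b) Give such a round *level* $j\ge0$ if $2^j\beta_i\le\beta_i+\varepsilon s_i<2^{j+1}\beta_i$. Since $\alpha<a\le1$, we have $2^j\beta_i<a\tau$. So at most $\lceil\log_2^+(a\tau/\beta_i)\rceil$ levels occur.

A round of level $j$ makes a queue pull with probability at least $2^j\beta_i/\tau$. Since $\beta_i\ge\varepsilon$, the expected number of these rounds until $\lceil2^j\beta_i/\varepsilon\rceil$ pulls have been made is at most $2\tau/\varepsilon$. Within $\tau\le\tau/\varepsilon$ further rounds, all those pulls are visible and level $j$ is over. ∎

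With $\beta_i=\varepsilon$, part (a) bounds the expected regret of queue pulls by $(1+\varepsilon)R_T^{\mathrm{BASE}}$. Part (b) with $a=1$ bounds the expected number of heuristic pulls by $n$. Every copy of HEURISTIC except the last makes at least $n$ pulls, so the expected number of copies is at most $2$.

Each copy makes at most $n+\tau\le2n$ pulls. Counted in its own rounds, it faces lags of at most $\tau$, determined by the past and by independent randomness. Given the history at its start, its expected regret is therefore at most $H(2n)$. This proves Theorem 1. ∎

### The pilot

In this subsection, lags are at most $\tau$ and $w^2\ge\tau$. Every call of COLLECT then has $n\ge4^K\ge\tau^{1/4}$. We give each call its own independent tapes, so the averages it returns are averages of $n$ iid rewards, whatever the adversary does. We let the pilot run to completion, which can only increase its regret. Write $\|X\|=(\mathbb EX^2)^{1/2}$ and $\Delta(S)=\sum_{i\in S}\Delta_i$.

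**Lemma 2.** *Given the past, $\mathrm{COLLECT}(S,n,h)$ has expected regret at most $2n\Delta(S)+C\tau\Delta_h$.*

*Proof.* After its $n$th pull, an arm remains unfinished for fewer than $\tau$ rounds. In each of them it is pulled with probability at most $1/m\le n/\tau$. This gives the first term.

Arm $h$ receives leftover probability only when fewer than $m$ arms are unfinished. This requires $m\ge2$, so $m\le2\tau/n$. From then on, every unfinished arm has probability $1/m$ in every round. If $Z$ is binomial with parameters $x$ and $1/m$, then
$$\Pr(Z<n)\le2^n\,\mathbb E\,2^{-Z}\le2^ne^{-x/(2m)}.$$
By a union bound, the expected time until all arms have $n$ pulls is at most $1+2m(\ln m+n\ln2+1)$. This is at most $C\tau$, because $\ln m\le\ln\tau\le4n$. The call ends within $\tau$ further rounds. ∎

**Lemma 3.** *Let $\sigma=n^{-1/2}$. Given the past, the winner $v$ of $\mathrm{KNOCKOUT}(S,n,h)$ satisfies $\|\Delta_v-\min_{i\in S}\Delta_i\|\le C\sigma$. The expected regret of the call is at most*
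$$Cn\big(\Delta(S)+|S|\sigma\big)+C\tau\Delta_h\log_2N.$$

*Proof.* Let $S^r$ be the set entering iteration $r$. Then $|S^r|\le2^{-r}|S|$, and there are at most $\log_2N$ iterations. In iteration $r$, each average has an error of norm at most $\frac12\sigma(2/3)^{r/2}$.

The gap of a group's winner exceeds the smallest gap in that group by at most the sum of the group's absolute errors. Apply this to the group containing a best arm of $S^r$, and sum over $r$. This gives the first claim.

Applying it to all groups gives
$$\mathbb E\Delta(S^{r+1})\le\tfrac12\mathbb E\Delta(S^r)+\tfrac12\,2^{-r}|S|\sigma(2/3)^{r/2}.$$
Hence $\mathbb E\Delta(S^r)\le2^{-r}(\Delta(S)+C|S|\sigma)$. Lemma 2 and the convergence of $\sum_r(3/4)^r$ give the regret bound. ∎

**Lemma 4.** *The pilot has expected regret at most $C(\tau+Nw)$. For every arm $i$, its output satisfies*
$$\|\Delta_f\|\le C/w,\qquad\|g_i\|\le C\max\{\Delta_i,1/w\},\qquad\mathbb E[\Delta_i/g_i]\le C.$$

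*Proof.* Put $\sigma_k=n_k^{-1/2}$. Then $\sigma_k=2^{k-K}\gamma_k=8^{K-k}\gamma_K$, and $1/(16w)<\gamma_K\le1/w$.

For $k<K$ and $i\in S_k$, let $\xi_{i,k}=\mathrm{avg}(f_k)-\mathrm{avg}(i)-(\mu_{f_k}-\mu_i)$, with the averages from line 18. Set $\xi_{i,k}=0$ for other arms. Given the history before line 18, we have $\|\xi_{i,k}\|\le\sigma_k$. Hoeffding's inequality also gives, for $x>0$,
$$\Pr(\xi_{i,k}>x\gamma_k)\le\exp(-x^24^{K-k}).\tag{2}$$

*The arm $f$.* Let $e_k=\min_{i\in S_k}\Delta_i$, so that $e_0=0$. Lemma 3 gives $\|\Delta_{f_k}-e_k\|\le C\sigma_k$. A fixed best arm of $S_k$ is dropped only if its $\xi_{i,k}$ exceeds $\gamma_k$. Even then $f_k$ is kept, so $e_{k+1}\le\Delta_{f_k}$. By (2),
$$\|e_{k+1}-e_k\|\le C\sigma_k\exp(-4^{K-k}/2).$$
These bounds sum to at most $C\gamma_K$. Therefore
$$\|\Delta_{f_k}\|\le C\sigma_k\qquad(0\le k\le K),\tag{3}$$
and $k=K$ gives the first claim.

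*The estimates are not too large.* If $i$ is dropped at scale $k$, then $\gamma_k<\Delta_i+\xi_{i,k}$. Hence
$$g_i\le\gamma_K+2\Delta_i+\sum_{k<K}\gamma_k\mathbf 1\{\xi_{i,k}>\gamma_k/2\}.$$
By (2), the sum has norm at most $\gamma_K\sum_{j\ge1}16^j\exp(-4^j/8)\le C\gamma_K$.

*The estimates are not too small.* If $i\in S_{k+1}$, then
$$\Delta_i\le\gamma_k+\Delta_{f_k}+|\xi_{i,k}|.\tag{4}$$
Either $g_i=1$, or $g_i=\gamma_k/16$ for some $k$ at which (4) holds. In both cases
$$\Delta_i/g_i\le16+16\sum_{k<K}\big(\Delta_{f_k}+|\xi_{i,k}|\big)/\gamma_k.$$
By (3), its expectation is at most $16+C\sum_{k<K}2^{k-K}\le C$.

*Regret.* Line 14 costs at most $2Nn_0+C\tau\le C(\tau+Nw)$. By (3) and (4), $\mathbb E\Delta(S_k)\le CN\gamma_k$. In the loop, the terms of Lemmas 2 and 3 that do not involve $h$ therefore total at most
$$CN\sum_kn_k\gamma_k=CN\sum_k4^{k+K}\le CNw.$$

It remains to bound the terms that involve $h$. The maximal inequality for sub-Gaussian variables gives $\mathbb E\Delta_{f_{-1}}\le\sigma_0\sqrt{2\ln N}$, and $\sigma_0\le w^{-1/4}$. Together with (3), this bounds those terms by $C\tau yw^{-1/4}$, where $y=(\ln2N)^{3/2}$. If $y\le w^{1/4}$, this is at most $C\tau$. Otherwise $\tau y\le w^2y\le wy^5\le CNw$. ∎

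### Proof of Theorem 2

We prove the bound for $\mathrm{TQ}(\varepsilon)$ with the factor $(1+\varepsilon)^2$. This suffices, because $(1+\varepsilon/3)^2\le1+\varepsilon$. Put $\Phi(\tau)=\tau+N\min\{\tau,\sqrt{\tau/\varepsilon}\}$.

**One stage with a valid guess.** Suppose first that there is a single stage and $\hat\tau=\tau$. If $\varepsilon\tau\le1$, every pull is a queue pull. Lemma 1(a) then bounds the extra regret by $N\tau\le\Phi(\tau)$.

Otherwise $\Phi(\tau)=\tau+Nw$, and the pilot costs at most $C\Phi(\tau)$. We apply Lemma 1 conditionally on the pilot's outcome. Let $W$ be the expected regret of the queue pulls. By Lemmas 1(a) and 4,
$$W\le(1+\varepsilon)R_T^{\mathrm{BASE}}+\mathbb E\sum_i\Delta_i\beta_i,\qquad\mathbb E\sum_i\Delta_i\beta_i\le CNw.\tag{5}$$

Now consider the pulls of $f$, which cost nothing if $\Delta_f=0$. A round in which BASE waits for $i$ and $\alpha<1$ is *cheap* if $\Delta_f\le\varepsilon\alpha\Delta_i$, and *expensive* otherwise. The expected regret of the queue pull in that round is $\alpha\Delta_i$. So the pulls of $f$ in cheap rounds cost at most $\varepsilon W$ in total.

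An expensive round has $\alpha<a_i:=\min\{1,\Delta_f/(\varepsilon\Delta_i)\}$, where $a_i=1$ if $\Delta_i=0$. Put
$$x=1+w\Delta_f,\qquad z_i=g_i/\max\{\Delta_i,1/w\}.$$
Since $\tau=\varepsilon w^2$,
$$a_i\tau/\beta_i=a_i\varepsilon wg_i\le\min\{wg_i,\ w\Delta_fg_i/\Delta_i\}\le xz_i.$$
We have $\lceil\log_2^+v\rceil\le2\sqrt v$ for all $v>0$. By Lemma 1(b), the pulls of $f$ in the expensive rounds of arm $i$ therefore cost at most
$$\Delta_f\cdot3w^2\cdot2\sqrt{xz_i}\le6w\,x^{3/2}z_i^{1/2}\le6w(x^2+z_i^2).$$
By Lemma 4, this has expectation at most $Cw$. Altogether $R_T\le(1+\varepsilon)W+C\Phi(\tau)$, and (5) gives the bound.

**Unknown $\tau$.** The guesses are distinct powers of two below $2\tau$. Summed over all such powers, $\sum\hat\tau<4\tau$ and $\sum\Phi(\hat\tau)\le C\Phi(\tau)$.

Call a round *late* if its lag exceeds the current guess. Late rounds occur only with batch updating. They form the end of a stage, and they are fewer than the guess that would follow. Call a round *early* if it is among the first $\hat\tau$ rounds of its stage. There are at most $8\tau$ late or early rounds, and each costs at most $1$.

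Until its first late round, a stage is an initial part of a run in which its guess is valid. Condition on the history at the start of the stage. The bounds above on the pilot, on the expensive rounds, and on $\mathbb E\sum_i\Delta_i\beta_i$ then hold with $\Phi(\hat\tau)$. The cheap rounds of all stages together still cost at most $\varepsilon W$.

It remains to bound $W$. Let $t_0$ be the round of the $B_i$th queue pull of arm $i$. By (1), a later queue pull of $i$ in round $t$ requires $u_t<t_0$. If $t$ is not late, then $t-t_0<\hat\tau$. If $t$ is not early either, it lies in the same stage as $t_0$. As in Lemma 1(a), the expected number of such pulls is at most $\varepsilon B_i+\beta_i$, where $\beta_i$ is that stage's buffer. Bounding this buffer by the sum of the buffers of all stages gives
$$W\le(1+\varepsilon)R_T^{\mathrm{BASE}}+8\tau+C\sum\Phi(\hat\tau).$$
Hence $R_T\le(1+\varepsilon)^2R_T^{\mathrm{BASE}}+C\Phi(\tau)$. ∎

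### Proof of Theorem 3

Let $L=1024$ and $\tau_0=16L^2+1$.

First let one of arms 1 and 2 always pay $1$, let all other arms pay $0$, and take $T=\tau$. An undelayed algorithm achieves regret at most $1$. A delayed algorithm sees nothing, so it has regret at least $\tau/2$ on one of the two instances. This gives an excess of at least $\tau/2-2\ge\tau/4$, which proves the theorem when $N<2L$.

For $N\ge2L$, it now suffices to construct a second family with excess of order $N\min\{\tau,\sqrt{\tau/\varepsilon}\}$. We then use whichever family gives the larger excess.

**Parameters.** Put $m=\tau-1$. We may replace $\varepsilon$ by $\max\{\varepsilon,1/m\}$. This only increases the factor $1+\varepsilon$, and it changes the target by at most a factor of $2$. Set
$$w=\sqrt{m/\varepsilon},\qquad b=\lfloor w/2\rfloor,\qquad p=L\varepsilon/b,\qquad d=\lfloor N/(2L)\rfloor,$$
$$M=N-dL,\qquad y=\Big\lfloor\frac{dw^2}{8L}\Big\rfloor,\qquad\delta=\frac1{32}\sqrt{M/y}.$$
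Then $4L\le w\le m$, $p\le1$, $dL\le M\le4dL$, $y\ge dw^2/(16L)$, and $\delta\le1/8$. Finally, put
$$R_0=(\tfrac14+\delta)\,d/p,\qquad\eta=2(R_0+db)/T.$$
We take $T$ large, and in particular $\eta\le\delta$. Below, $o(1)$ refers to $T\to\infty$ and is uniform over algorithms.

**Instances.** There are $M$ *candidate* arms and $dL$ *clue* arms. The clue arms are the pairs $(k,j)$, with layer $k\in\{1,\dots,d\}$ and $j\in\mathbb Z_L$. Identify the ordered pairs of distinct candidates with the cyclic group $\Gamma$ of order $M(M-1)$.

Each clue arm $v$ in layer $k$ has a *label*
$$(x_{v,k+1},\dots,x_{v,d},x_{v,d+1})\in\mathbb Z_L^{d-k}\times\Gamma.$$
The labels specify the instance. We draw them independently and uniformly, and bound the average regret. Define the *path* $v_1,\dots,v_d$ by
$$j_1=0,\qquad v_k=(k,j_k),\qquad j_\ell=\sum_{k<\ell}x_{v_k,\ell}\quad(2\le\ell\le d+1).$$

The *secret* $j_{d+1}$ names two candidates $(a^*,a^\circ)$. Candidates have Bernoulli rewards. The mean is $\frac12+\delta+\eta$ for $a^*$, $\frac12+\delta$ for $a^\circ$, and $\frac12$ for the remaining, *ordinary* candidates.

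Each round $t$ has an independent coin $c_t$, which equals $1$ with probability $p$. A clue pull pays $\frac14$ if $c_t=0$. If $c_t=1$, the pull *succeeds* and pays $\frac14\pm\phi(\text{label})$ with a uniform sign, where $\phi$ is a fixed injection into $(0,\frac14]$. So every clue arm has mean $\frac14$, and a success reveals its label.

BASE pulls $v_1,\dots,v_d$ in turn, each until it succeeds, and then pulls $a^*$. On every instance,
$$R_T^{\mathrm{BASE}}\le(\tfrac14+\delta+\eta)\,d/p=R_0+o(1).\tag{6}$$

**What the delayed algorithm knows.** Its *view* in round $t$ consists of its random seed and the rewards of rounds up to $t-\tau$. The view determines $A_1,\dots,A_t$. The *frontier* is the first layer $k$ such that the label of $v_k$ is not in the view, or $d+1$ if there is no such layer. The view determines the frontier and the path up to it.

Fix a view with frontier $k\le d$, and fix all labels except that of $v_k$. The map from this last label to $(j_{k+1},\dots,j_{d+1})$ is a bijection. Indeed, $j_\ell$ equals $x_{v_k,\ell}$ plus a function of $j_{k+1},\dots,j_{\ell-1}$. The likelihood of the view depends on this label only through the secret. So, given any view with frontier $k\le d$:

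1. Each of $j_{k+1},\dots,j_d$ is uniform.
2. In the modified model with $\eta=0$, the law of the secret is unchanged by swapping $a^*$ and $a^\circ$.
3. In the modified model with $\delta=\eta=0$, the secret is uniform.

**Decomposing the regret.** A pull of a path arm is *useful* if no earlier pull of that arm succeeded, whether or not the success is visible. A useful pull in the frontier layer is *direct*. Over the $T$ rounds, let

- $U$ be the number of useful pulls, and $U'$ the number of those that are not direct;
- $X$ be the number of clue pulls that are not direct;
- $Y$ be the number of pulls of ordinary candidates.

Let $\pi$ be the probability that the frontier in round $T$ is at most $d$.

A pull counted by $U'$ lies beyond the frontier. Every pull beyond the frontier is counted by $X$, and by fact 1 it hits the path with probability $1/L$. Thus
$$\mathbb EU'\le\mathbb EX/L.\tag{7}$$
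The number of clue pulls is $U+X-U'$. Moreover, $p\,\mathbb EU$ is the expected number of path arms with a success, which is at least $d(1-\pi)$.

In the model with $\eta=0$, fact 2 shows that each round has $A_t\ne a^*$ with probability at least half of that model's value of $\pi$. The relative entropy between that model and the true one is $O(T\eta^2)=o(1)$. Since $\eta T$ is fixed, Pinsker's inequality gives, in the true model,
$$\eta\,\mathbb E\,\#\{t:A_t\ne a^*\}\ge(R_0+db)\,\pi-o(1).$$

Every arm other than $a^*$ costs $\eta$. An ordinary candidate costs a further $\delta$, and a clue arm costs a further $\frac14+\delta$. The average regret $\bar R$ therefore satisfies
$$\bar R\ge R_0+Z-o(1),\qquad Z:=db\,\pi+\tfrac18\mathbb EX+\delta\,\mathbb EY.\tag{8}$$

We claim that $Z\ge db/1024$. Let $\rho$ be the first round in which the frontier is $d+1$, or before which $y$ candidate pulls have been made, capped at $T$. Whether $\rho>t$ is determined by the view in round $t$. Let $E_1$ and $E_2$ be the events that the first and the second condition, respectively, hold in round $\rho$. Then $\Pr(E_1)+\Pr(E_2)+\pi\ge1$, so one of the following cases applies.

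**Case 1: $\pi\ge1/8$.** Then $Z\ge db/8$.

**Case 2: $\Pr(E_1)\ge1/2$.** The *window* of round $t$ consists of rounds $t+1,\dots,t+m$. Consider the direct pulls with $t+m<\rho$. Call such a pull *fast* if its window contains at least $b$ clue pulls, and *slow* otherwise. Let $F$ and $S$ be the numbers of fast and slow pulls.

The reward of round $t$ is invisible throughout its window. Hence the events that round $t$ is fast, that it is slow, and that it is counted by $U'$ are each independent of $c_t$. On $E_1$, the first success of each path arm occurs in a round with $t+m<\rho$. Therefore
$$d/2\le p\,(\mathbb EU'+\mathbb EF+\mathbb ES).\tag{9}$$
We bound the three terms in turn.

By (7), $p\,\mathbb EU'\le\varepsilon\,\mathbb EX/b\le\mathbb EX/b$.

After a direct pull succeeds, the frontier stays fixed throughout its window, and no pull in that window is direct. So the windows of successful direct pulls are disjoint, and all their clue pulls are counted by $X$. There are thus at most $X/b$ successful fast pulls, which gives $p\,\mathbb EF\le\mathbb EX/b$.

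The window of a slow pull contains at least $m-b\ge m/2$ candidate pulls, all before $\rho$. Any round lies in the windows of at most $b$ slow pulls, because the window of the earliest such pull contains all the others. At most $y$ candidate pulls precede $\rho$, so $S\le2by/m$. Hence $pS\le2Ly/w^2\le d/4$.

Substituting into (9) gives $\mathbb EX\ge db/8$, so $Z\ge db/64$.

**Case 3: $\Pr(E_2)\ge3/8$.** Let $G$ be the number of pulls of $a^*$ or $a^\circ$ before $\rho$. Let $P_0$ be the model with $\delta=\eta=0$. Before $\rho$ the frontier is at most $d$, so fact 3 gives $\mathbb E_0G\le2y/M$. By Markov's inequality, $P_0(G\ge y/2)\le4/M\le1/8$.

For $0\le x\le\frac14$, the relative entropy of Bernoulli$(\frac12)$ with respect to Bernoulli$(\frac12+x)$ is $-\frac12\ln(1-4x^2)\le4x^2$. Consider the joint law of the labels, the seed, and the rewards before $\rho$. By the chain rule, the relative entropy of this law under $P_0$, with respect to the true model, is at most
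$$16\delta^2\cdot2y/M=1/32.$$
By Pinsker's inequality, the total variation distance is at most $1/8$. Hence $\Pr(G\ge y/2)\le1/4$ in the true model.

So with probability at least $1/8$, the event $E_2$ holds and $Y\ge y/2$. This gives
$$Z\ge\frac{\delta y}{16}=\frac{\sqrt{My}}{512}\ge\frac{dw}{2048}\ge\frac{db}{1024}.$$

**Completing the proof.** We have $\varepsilon R_0=(\frac14+\delta)\,db/L\le3db/8192$. By (6) and (8), for $T$ large enough, every algorithm has an instance on which
$$R_T-(1+\varepsilon)R_T^{\mathrm{BASE}}\ge\frac{db}{1024}-\frac{3db}{8192}-o(1)\ge\frac{db}{2048}.$$
Since $d\ge N/(4L)$ and $b\ge w/4$, this is at least an absolute constant times $N\min\{\tau,\sqrt{\tau/\varepsilon}\}$. ∎
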